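\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\sloppy

\title{Lyapunov Drift, Overflow Bins, and Exact Rate Exponents for Quantized Q-Learning in MDPs with Unbounded Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Markov decision processes (MDPs) on $\R^n$ with a total variation Lipschitz kernel and a Lyapunov drift of rate $\lambda$ for $\|x\|_1^m$. The learning bounds of Bi\c{c}er, Kara and Y\"uksel for such models involve two measures: the occupation measure $\mu$ of a control policy, and the invariant measure $\pi$ of random exploration. We show that the assumptions force $\mu(A)\le C\pi(A)^{1/s}$ for all $s>\sigma:=\log(p\lambda)/\log(\beta\lambda)$, and for no $s<\sigma$. Here $\beta$ is the discount factor and $p$ is the smallest exploration probability. The number $\sigma$ governs quantizer design. For unbounded Lipschitz costs, learning with an overflow bin is consistent if $m>\sigma$ and can diverge if $m<\sigma$. For bounded costs and one mixing trajectory, the minimax sample size for an $\varepsilon$-optimal policy is $\varepsilon^{-\max\{n+2,\sigma\}+o(1)}$, with no coverage assumption, and Q-learning with a data-dependent quantizer attains it. With a quantizer fixed in advance, the optimal sample size of tabular learning is $\varepsilon^{-n-\max\{2,\sigma\}+o(1)}$.
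\end{abstract}

\section{Introduction}
Bi\c{c}er, Kara and Y\"uksel \cite{BKY} recently gave explicit quantization error bounds for MDPs with unbounded state spaces under a Lyapunov condition. They stress a difference between planning and learning. A planner chooses how to weight the states in a bin, whereas a learner inherits the weights from the invariant measure of its exploration policy. The error is then integrated against the occupation measure of a different policy. This raises a question: \emph{how far apart can these two measures be under the assumptions of \cite{BKY}, and what does their distance imply for quantizer design?} We find that a single exponent answers both parts.

\subsection{Related Literature}
Asymptotic optimality of quantized models was established in \cite{SYL}, and the limit of quantized Q-learning was identified in \cite{KSY}. The rates in \cite{BKY} concern this limit, so they count bins rather than samples.

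Finite-sample results for a fixed exploration policy usually assume coverage. Examples are the concentrability coefficients of \cite{MS} and the covering time of \cite{SX}. The closest rates to ours are those of Zhao and Lai \cite{ZL}, who estimate the optimal Q-function from $N$ samples with error $N^{-1/(n+2)}\log N$. On bounded spaces they assume a positive lower bound on a multi-step exploration density. On unbounded spaces they assume a tail condition comparing the transition densities with such a lower bound. We make no assumption of this kind, and we determine exactly when the exponent $1/(n+2)$ survives. Other sufficient conditions for random exploration to be efficient appear in \cite{LB,DMMSS}.

For the evaluation of a given policy, Mehrabi and Wager \cite{MW} allow a density ratio with polynomial tails. They, and earlier Hu and Wager \cite{HW}, obtain polynomial rates when the chains contract in total variation. A drift condition gives no such contraction, since the controlled chains may be reducible. Drift is used in \cite{Lyap} to confine occupation measures to a finite core; we need instead to compare them with the exploration measure on arbitrary sets. Adaptive partitions for learners that direct their own exploration in compact spaces are studied in \cite{SBY}.

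Several ideas below are borrowed. Our exponent is suggested by the known link between drift rates and essential spectral radii of a single kernel \cite{Wu}, although the proof is not spectral. The examples modify the combination lock \cite{KS}. Matching a width $h$ to $h^{-2}$ local samples is familiar from regression under covariate shift \cite{KM,SZ}. We also use standard arguments for constant step sizes \cite{BS} and for error propagation \cite{MS}.

\subsection{Model and Cost Criteria}
The state space is $\R^n$ and the action space $\U$ is finite, with $|\U|\ge2$. The transition kernel is $\cT(\cdot|x,u)$. The cost $c(x,u)$ takes values in $[0,1]$, except in Section \ref{s:overflow}. For $\beta\in(0,1)$ and $\gamma$ in the set $\Gamma$ of admissible policies, let
\[
J_\beta(x,\gamma)=\E_x^\gamma\sum_{t\ge0}\beta^tc(X_t,U_t),\qquad J^*_\beta(x)=\inf_{\gamma\in\Gamma}J_\beta(x,\gamma).
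\]
We write
\[
\cT_uf(x)=\int f(y)\cT(dy|x,u),\qquad \cM f=\max_u\cT_uf,\qquad Q^*(\cdot,u)=c(\cdot,u)+\beta\cT_uJ^*_\beta .
\]
The operator $\cM$ is monotone and sublinear, and $\E^\gamma_xf(X_t)\le\cM^tf(x)$ for every $\gamma\in\Gamma$. Distances and diameters are in $\ell_1$, and $\|\nu-\nu'\|_{TV}=\sup_A|\nu(A)-\nu'(A)|$.

\subsection{Contributions}
{\bf (i)} Theorem \ref{t:comp} compares all discounted occupation measures with the exploration measure, with the best possible exponent $\sigma$ and constants uniform over the model class. Theorem \ref{t:avg} does the same for the invariant measures that arise under the average cost criterion. {\bf (ii)} Theorem \ref{t:overflow} shows that $\sigma$ is the critical number of moments for learning with an overflow bin. {\bf (iii)} Theorem \ref{t:minimax} determines the minimax rate exponent over all learning algorithms, and attains it by quantized Q-learning. {\bf (iv)} Theorem \ref{t:fixed} determines the exponent for quantizers fixed in advance. These are polynomially worse exactly when $\beta^2\lambda>p$.

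\section{Comparison Bounds for Occupation and Exploration Measures}

\subsection{Assumptions and the Critical Exponent}
The first assumption collects the regularity and drift conditions of \cite{BKY}, whose drift parameter is $\alpha=1-\lambda$.

\begin{assumption}\label{a:model}
There are $\alpha_c,\alpha_T,b>0$, $m\ge1$ and $\lambda\in(0,1)$ such that, for all $x,x',u$:
\begin{itemize}
\item[(i)] $|c(x,u)-c(x',u)|\le\alpha_c\|x-x'\|_1$;
\item[(ii)] $\|\cT(\cdot|x,u)-\cT(\cdot|x',u)\|_{TV}\le\alpha_T\|x-x'\|_1$;
\item[(iii)] $\cT_uV\le\lambda V+b$, where $V(x)=\|x\|_1^m$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{a:expl}
During exploration, actions are drawn independently from a law $\gamma^*$ on $\U$ with $p:=\min_u\gamma^*(u)\in(0,\beta)$. The kernel $P=\sum_u\gamma^*(u)\cT_u$ has an invariant probability measure $\pi$.
\end{assumption}

We call $n,\U,\gamma^*,\beta$ and the constants in the assumptions the \emph{parameters}. The letter $C$ denotes a finite positive constant that may change from line to line. Unless stated otherwise, it depends only on the parameters and on the exponent $s$ in use. The drift condition gives $\int V\,d\pi\le b/(1-\lambda)$ \cite[Theorem 14.3.7]{MT}.

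Define the discounted occupation measure and the critical exponent by
\[
\mu_\beta^\gamma(A)=(1-\beta)\sum_{t\ge0}\beta^t\,\mathbb P^\gamma_{X_0\sim\pi}(X_t\in A),
\qquad
\sigma=\frac{\log(p\lambda)}{\log(\beta\lambda)}>1 .
\]
With $W=1+V$, we use the weighted norm
\[
\|g\|_{(s)}=\Big(\int|g|^s\,W^{1-s}\,d\pi\Big)^{1/s}\le\|g\|_{L^s(\pi)} .
\]

\subsection{Comparison Bounds for the Discounted Cost Criterion}

\begin{theorem}\label{t:comp}
Let Assumptions \ref{a:model} and \ref{a:expl} hold.
\begin{itemize}
\item[(i)] For each $s>\sigma$ there are $C$ and $\rho<1$, depending only on $s$ and the parameters, such that for all Borel $g\ge0$ and all $t\ge0$,
\begin{equation}\label{e:comp}
\beta^t\int\cM^tg\,d\pi\le C\rho^t\|g\|_{(s)} .
\end{equation}
In particular, $\int g\,d\mu_\beta^\gamma\le C\|g\|_{(s)}$ and $\mu_\beta^\gamma(A)\le C\pi(A)^{1/s}$ for every $\gamma\in\Gamma$ and every Borel set $A$.
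\item[(ii)] For every choice of the parameters, there are a model and a stationary policy $\gamma$ with $\sup_A\mu_\beta^\gamma(A)/\pi(A)^{1/s}=\infty$ for all $0<s<\sigma$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix \ref{ap:comp}.
\end{proof}

The elementary bound $\mathbb P^\gamma(X_t\in A)\le p^{-t}\pi(A)$ gives only $s=\log p/\log\beta$, which grows linearly with the horizon $1/(1-\beta)$. By contrast, $\sigma<1+\log p/\log\lambda$ for every $\beta$. With four equally likely actions, $\beta=0.99$ and $\lambda=1/2$, the elementary exponent is about $138$, while $\sigma<3$.

The exponent can be understood as follows. Exploration misses a set when reaching it takes a long string of correct actions. The Lipschitz condition leaves room for only boundedly many reliable steps of this kind in a bounded region. Far from the origin, the drift charges a factor $\lambda$ in probability for each further step. A string of length $j$ therefore has weight about $(\beta\lambda)^j$ for the controller and $(p\lambda)^j$ for the explorer.

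\subsection{Comparison Bounds for the Average Cost Criterion}
For the long-run average cost, the error bound of \cite[Theorem 2.7]{BKY} involves the invariant measure $\pi_\gamma$ of a stationary policy, under a minorization condition. The minorizing mass turns out to affect only the constant in the following bound.

\begin{theorem}\label{t:avg}
Let Assumptions \ref{a:model} and \ref{a:expl} hold, and suppose that $\cT(\cdot|x,u)\ge\nu$ for all $x,u$ and some nonzero measure $\nu$. If $s>\sigma_1:=\log(p\lambda)/\log\lambda$, then
\[
\int g\,d\pi_\gamma\le C\|g\|_{(s)}
\]
for all stationary $\gamma$ and Borel $g\ge0$, where $C$ also depends on $\nu(\R^n)$. There is a model satisfying these hypotheses for which the bound fails for every $s<\sigma_1$.
\end{theorem}

\begin{proof}
See Appendix \ref{ap:avg}.
\end{proof}

\section{Quantizer Design for Q-Learning under Random Exploration}

\subsection{Quantized Q-Learning and its Limit}
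Given a finite Borel partition of $\R^n$, let $q(x)$ be the bin containing $x$. At time $t$, quantized Q-learning changes only the entry $(B,u)=(q(X_t),U_t)$:
\begin{equation}\label{e:Q}
Q_{t+1}(B,u)=(1-\alpha_t)Q_t(B,u)+\alpha_t\Big(c(X_t,u)+\beta\min_vQ_t(q(X_{t+1}),v)\Big).
\end{equation}
Let $\Pi$ denote conditional expectation under $\pi$ given the bin. The \emph{learned model} has the value function $\hat J_\beta$ defined by
\begin{equation}\label{e:limit}
\hat J_\beta=\min_u\Pi\big(c(\cdot,u)+\beta\cT_u\hat J_\beta\big)
\end{equation}
on bins of positive mass. It never enters a null bin, and we set $\hat J_\beta=0$ there. Under ergodicity conditions, this is the common limit of empirical model learning and of (\ref{e:Q}) with harmonic step sizes \cite{KSY,BKY}. We use (\ref{e:limit}) only as a definition.

\subsection{A Moment Threshold for the Overflow Bin}\label{s:overflow}
An \emph{$(R,h)$-quantizer} divides $[-R,R]^n$ into bins of diameter at most $h$, and keeps the complement $B_R$ as one overflow bin. This is the design used in \cite{BKY}. For $X_0\sim\pi$, the contribution of $B_R$ to the learning bound in \cite[Theorem 3.2]{BKY} is proportional to
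\[
O(R)=\sup_\gamma\int_{B_R}L\,d\mu_\beta^\gamma,\qquad L(x)=\int\|x-x'\|_1\,\pi(dx'|B_R),
\]
with $O(R)=0$ if $\pi(B_R)=0$. In this subsection the cost is real-valued and Lipschitz, and may be unbounded. By the drift condition, $J_\beta^*$ and $Q^*$ grow at most linearly.

\begin{theorem}\label{t:overflow}
Let Assumptions \ref{a:model} and \ref{a:expl} hold.
\begin{itemize}
\item[(i)] If $m>\sigma$, then $O(R)\le CR^{1-m}$. Moreover, $\int|\hat J_\beta-J_\beta^*|\,d\pi\to0$ along every sequence of $(R,h)$-quantizers with $R\to\infty$ and $h\to0$.
\item[(ii)] For all parameters with $m<\sigma$, there are a model, a number $d>0$ and integers $j_i\to\infty$ with the following property. Along any $(R_i,h_i)$-quantizers with $(j_i-1)d\le R_i<j_id$ and $h_i<d$,
\[
O(R_i)\to\infty\qquad\text{and}\qquad\int(\hat J_\beta-J_\beta^*)\,d\pi\to-\infty .
\]
\end{itemize}
\end{theorem}

\begin{proof}
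See Appendix \ref{ap:overflow}.
\end{proof}

\begin{remark}
An overflow estimate of order $R^{1-m}$ is asserted for all $m>1$ in \cite[Appendix F, Step 3.b]{BKY}, where an upper bound on $\pi(B_R)$ is substituted into a denominator. Our example also works from the initial state $0$, so that estimate fails for $1<m<\sigma$. The order of convergence in \cite[Theorem 3.3]{BKY} is unaffected. The cost there is bounded, so $L$ can be replaced by $\min\{L,1\}$ at the expense of a constant.
\end{remark}

\subsection{Data-Dependent Quantizers and the Minimax Rate}
We return to costs in $[0,1]$ and consider finite samples.

\begin{assumption}\label{a:mix}
Exploration starts from $X_0\sim\pi$. For some $\tau\ge1$ and all $k\ge1$,
\[
\int\|P^k(\cdot|x)-\pi\|_{TV}\,\pi(dx)\le2^{1-k/\tau}.
\]
\end{assumption}

This mixing condition concerns only the exploration chain, and it follows from the minorization condition of Theorem \ref{t:avg}. We add $\tau$ to the parameters. Let $\mathcal C$ be the class of models satisfying Assumptions \ref{a:model}, \ref{a:expl} and \ref{a:mix} with given parameters.

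A \emph{learner} observes the states, actions and costs along $2N$ exploration transitions, and returns a stationary policy $\hat\gamma:\R^n\to\U$. Its loss is
\[
\cR(\hat\gamma)=\int\big(J_\beta(x,\hat\gamma)-J_\beta^*(x)\big)\,\pi(dx).
\]
Put
\[
K=\lceil\log^2N\rceil,\qquad I=\lceil\log_2N\rceil,\qquad w=N^{-1}\log^6N,
\]
and call the multiples of $K$ \emph{sampling times}. Algorithm \ref{alg} builds its bins from fine to coarse. Up to logarithms, it closes a bin of side $h$ once the bin holds $h^{-2}$ observations. It needs no knowledge of $\alpha_c,\alpha_T,m,\lambda,b$ or $\tau$.

\begin{algorithm}
\caption{Q-Learning with a Data-Dependent Quantizer}\label{alg}
\begin{algorithmic}
\STATE Split the sampling times in $[0,N)$ into $I+1$ equal groups, discarding any remainder. Let $\tilde\pi_i$ be the empirical law of the states in group $i$.
\FOR{$i=I,I-1,\dots,0$}
\FOR{each half-open dyadic cube $E\subset[-N,N)^n$ of side $h=2^{-i}$}
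\STATE Let $B$ be the part of $E$ that is not yet in a bin.
\STATE If $\tilde\pi_i(B)\ge w/h^2$, make $B$ a bin with step size $\alpha_B=h^2$.
\ENDFOR
\ENDFOR
\STATE Put all remaining states in one bin, with step size $0$.
\STATE Set $Q_N=0$ and run (\ref{e:Q}) for $N\le t<2N$, with $\alpha_t=\alpha_{q(X_t)}$.
\STATE {\bf Output:} $\hat\gamma(x)\in\arg\min_uQ_{2N}(q(x),u)$, with ties broken in a fixed order.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:minimax}
Fix any parameters, and let $N$ be sufficiently large.
\begin{itemize}
\item[(i)] If $s>\sigma$ and $s\ge n+2$, then Algorithm \ref{alg} satisfies
\[
\sup_{\mathcal C}\E\,\cR(\hat\gamma)\le CN^{-1/s}\log^4N .
\]
\item[(ii)] Every learner satisfies
\[
\sup_{\mathcal C}\E\,\cR(\hat\gamma)\ge C^{-1}\max\big\{N^{-1/(n+2)},\ N^{-1/\sigma}(\log N)^{-m}\big\}.
\]
\end{itemize}
Hence the minimax loss is $N^{-1/\max\{n+2,\sigma\}+o(1)}$.
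\end{theorem}

\begin{proof}
See Appendix \ref{ap:minimax}.
\end{proof}

Thus random exploration retains the usual nonparametric exponent if and only if $\beta^{n+2}\lambda^{n+1}\le p$. Otherwise the exponent is set by the drift and does not depend on the dimension.

\subsection{Predetermined Quantizers}
Call a learner \emph{predetermined tabular} if it has the following form. Before seeing data, it fixes a quantizer and a default action for each bin; both may depend on $N$ and the parameters. Its output is constant on each bin, and equals the default on bins that were never visited. This includes (\ref{e:Q}) on any fixed quantizer, with any step sizes, a fixed initial table and a fixed tie-breaking rule.

\begin{theorem}\label{t:fixed}
Fix any parameters, and let $N$ be sufficiently large.
\begin{itemize}
\item[(i)] If $s>\sigma$ and $s\ge2$, then there is a predetermined quantizer on which Q-learning, with suitable step sizes, satisfies
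\[
\sup_{\mathcal C}\E\,\cR(\hat\gamma)\le CN^{-1/(n+s)}\log^4N .
\]
\item[(ii)] Every predetermined tabular learner satisfies
\[
\sup_{\mathcal C}\E\,\cR(\hat\gamma)\ge C^{-1}\max\big\{N^{-1/(n+2)},\ N^{-1/(n+\sigma)}(\log N)^{-m}\big\}.
\]
\end{itemize}
Hence the minimax loss of these learners is $N^{-1/(n+\max\{2,\sigma\})+o(1)}$.
\end{theorem}

\begin{proof}
See Appendix \ref{ap:fixed}.
\end{proof}

By the last two theorems, expected loss $\varepsilon$ requires $\varepsilon^{-a+o(1)}$ samples, with $a$ as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & $\sigma\le2$ & $2<\sigma\le n+2$ & $\sigma>n+2$\\ \hline
data-dependent quantizer & $n+2$ & $n+2$ & $\sigma$\\
predetermined quantizer & $n+2$ & $n+\sigma$ & $n+\sigma$
\end{tabular}
\end{center}
A predetermined quantizer must be fine near the origin, because exploration may spend most of its time there. If exploration instead reaches part of that region only rarely, the few visits are spread over too many bins.

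\section{Concluding Remarks}
The drift condition of \cite{BKY} does more than control tails. Together with the Lipschitz condition, it determines how well random exploration covers every other policy. The resulting exponent fixes the number of moments that an overflow bin needs, the optimal learning rate, and the gain from designing the quantizer from data.

Our results are sharp in their exponents only. The constant in Theorem \ref{t:comp} is exponential in a covering number, and it depends on $\beta$ even though $\sigma$ stays bounded as $\beta\uparrow1$. We do not treat the boundary cases $s=\sigma$ and $m=\sigma$. The losses are averaged over initial states drawn from $\pi$, since states outside its support are never observed.

\appendix

\section{Proof of Theorem \ref{t:comp}}\label{ap:comp}
The following lemma turns a function that is almost superharmonic for exploration into a Lyapunov function for all policies.

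\begin{lemma}\label{l:key}
Let $\vartheta,p_0\in(0,1)$ and $\alpha_0,\lambda_0,b_0>0$. Put $\kappa=p_0^{-\vartheta}\lambda_0^{1-\vartheta}$, and let $\chi>\max\{1,\kappa\}$. There are $C$ and $h_0>0$, depending only on these numbers and on $n,m$, with the following property. Suppose that a transition kernel $\cK$ and a bounded Borel function $r\ge0$ satisfy, for all $x,x',u$,
\begin{gather*}
\|\cK(\cdot|x,u)-\cK(\cdot|x',u)\|_{TV}\le\alpha_0(\|x-x'\|_1+h_0),\\
\cK_uV\le\lambda_0V+b_0,\qquad \cK_ur\le r/p_0 .
\end{gather*}
Then there is a Borel function $\Phi$ such that
\[
r^\vartheta W^{1-\vartheta}\le\Phi\le Cr^\vartheta W^{1-\vartheta},\qquad \cK_u\Phi\le\chi\Phi\quad\text{for all }u .
\]
\end{lemma}

\begin{proof}
{\bf Step 1: Constants.} Choose $\eta>0$, then $\delta\in(0,1)$ and $D\ge1$, so that
\[
\max\{1+2\eta,\kappa+\eta\}\le\chi,\qquad
\delta+p_0^{-\vartheta}(2\delta)^{1-\vartheta}\le\eta,\qquad
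p_0^{-\vartheta}b_0^{1-\vartheta}\le\eta D .
\]
Put $h_0=\delta/(2\alpha_0)$. Cover the bounded set $E=\{\eta V^{1-\vartheta}\le Dp_0^{-\vartheta}\}$ by nonempty sets $E_1,\dots,E_S$ of diameter at most $h_0$. None of these choices depends on $\cK$ or $r$.

{\bf Step 2: Exceptional levels.} Let $r_i=\inf_{E_i}r$ and $r_i'=r_i/(p_0\delta)$. For $x,x'\in E_i$ and $z>r_i'$, Markov's inequality at $x'$ gives
\[
\cK(\{r>z\}|x,u)\le\delta+\frac{r(x')}{p_0z}.
\]
Take the infimum over $x'$ and then let $z\downarrow r_i'$. This yields, also when $r_i=0$,
\begin{equation}\label{e:level}
\cK(\{r>r_i'\}|x,u)\le2\delta,\qquad x\in E_i .
\end{equation}

{\bf Step 3: A concave change of scale.} Let $\Lambda=1/(p_0\delta^2)$ and
\[
\psi(z)=\int_0^z\Lambda^{\#\{i:\,r_i>y\}}\,dy .
\]
Then $\psi$ is increasing and concave, and $z\le\psi(z)\le\Lambda^Sz$. Every slope to the left of $r_i$ is at least $\Lambda$ times every slope to its right. Hence
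\begin{equation}\label{e:flat}
\psi(r_i')\le\Big(1+\frac1{p_0\delta\Lambda}\Big)\psi(r_i)=(1+\delta)\psi(r_i).
\end{equation}
By Jensen's inequality and concavity, $\cK_u\psi(r)\le\psi(r/p_0)\le\psi(r)/p_0$. Set $F=\psi(r)^\vartheta$. H\"older's inequality gives, everywhere,
\begin{gather*}
\cK_uF\le p_0^{-\vartheta}F,\\
\cK_u(FV^{1-\vartheta})\le p_0^{-\vartheta}F\,(\lambda_0V+b_0)^{1-\vartheta}\le F\,(\kappa V^{1-\vartheta}+\eta D).
\end{gather*}
For $x\in E_i$, split the integral $\cK_uF(x)$ according to whether $r\le r_i'$. By (\ref{e:level}), (\ref{e:flat}) and H\"older's inequality,
\[
\cK_uF(x)\le\psi(r_i')^\vartheta+p_0^{-\vartheta}F(x)(2\delta)^{1-\vartheta}\le(1+\eta)F(x).
\]

{\bf Step 4: The Lyapunov function.} Let $\Phi=F\,(D+V^{1-\vartheta})$. On $E$, Step 3 gives
\[
\cK_u\Phi\le F\big((1+2\eta)D+\kappa V^{1-\vartheta}\big).
\]
Off $E$ we have $Dp_0^{-\vartheta}\le\eta V^{1-\vartheta}$, so
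\[
\cK_u\Phi\le F\big(\eta D+(\kappa+\eta)V^{1-\vartheta}\big).
\]
Both right-hand sides are at most $\chi\Phi$. The two-sided bound on $\Phi$ holds with $C=(D+1)\Lambda^{S\vartheta}$.
\end{proof}

\subsection*{Part (i)}
By monotone convergence we may assume that $g$ is bounded. Let $\vartheta=1/s$. The condition $s>\sigma$ says that $\beta p^{-\vartheta}\lambda^{1-\vartheta}<1$. We can therefore choose $z_0\in(0,1)$ and $\chi$ with
\[
\max\{1,(pz_0)^{-\vartheta}\lambda^{1-\vartheta}\}<\chi<1/\beta .
\]
Define
\begin{equation}\label{e:r}
r=\sum_{k\ge0}z_0^k\,P^k\big(g^sW^{1-s}\big).
\end{equation}
This function is bounded, and $\cT_ur\le Pr/p\le r/(pz_0)$. Also $g\le r^\vartheta W^{1-\vartheta}$ and, by invariance, $\int r\,d\pi=\|g\|_{(s)}^s/(1-z_0)$.

Lemma \ref{l:key} with $\cK=\cT$ gives $\Phi\ge g$ with $\cM\Phi\le\chi\Phi$. By H\"older's inequality,
\begin{equation}\label{e:Phi}
\int\Phi\,d\pi\le C\Big(\int r\,d\pi\Big)^\vartheta\Big(\int W\,d\pi\Big)^{1-\vartheta}\le C\|g\|_{(s)} .
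\end{equation}
Since $\cM^tg\le\chi^t\Phi$, we obtain (\ref{e:comp}) with $\rho=\beta\chi$. Summing over $t$ gives the remaining claims.

\subsection*{Part (ii)}
We construct a family of \emph{ladders}, which is also used in the later appendices. Fix $u_0$ with $\gamma^*(u_0)=p$. Choose $d_0>0$ with $(2nd_0)^m\le b$, so that $V\le b$ on the cube $Z=[-2d_0,-d_0]^n$. Let $e_1$ be the first unit vector, and put
\[
d=2m\max\{d_0,1/\alpha_T\},\qquad x_j=jd\,e_1,\qquad \varphi_j(x)=\big(1-\|x-x_j\|_1/\varrho_j\big)^+,
\]
where $\varrho_0=d_0$ and $\varrho_j=d/(2m)$ for $j\ge1$. The sets $\{\varphi_j>0\}$ are disjoint and do not meet $Z$. Let $a_0=\min\{\lambda,b/d^m,\alpha_Td_0\}$ and, for $j\ge1$,
\[
a_j=\lambda\Big(\frac j{j+1}\Big)^m,\qquad A_j=\prod_{i<j}a_i=a_0\lambda^{j-1}j^{-m}\le\lambda^j .
\]
Given a height $2\le k\le\infty$, let $\nu_j=\delta_{x_j}$ for $j<k$. If $k<\infty$, let $\nu_k$ be uniform on a finite set $G\subset Z$, called the \emph{top}. Define
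\[
\cT(\cdot|x,u_0)=\delta_0+\sum_{0\le j<k}a_j\varphi_j(x)(\nu_{j+1}-\delta_0),\qquad \cT(\cdot|x,u)=\delta_0\quad(u\ne u_0).
\]

The functions $a_j\varphi_j$ are $\alpha_T$-Lipschitz, and at most one is positive at each point. This gives Assumption \ref{a:model}(ii). For $j\ge1$, Bernoulli's inequality gives $\varphi_j(x)V(x_j)\le V(x)$, and $a_jV(x_{j+1})=\lambda V(x_j)$. The moves to $x_1$ and to $G$ contribute at most $b$ to $\cT_{u_0}V$. This gives Assumption \ref{a:model}(iii).

Finally, $P(\cdot|x)\ge(1-p\lambda)\delta_0\ge\delta_0/2$. So $\pi$ exists and is unique, the mixing bound of Assumption \ref{a:mix} holds for every $\tau\ge1$, and
\begin{equation}\label{e:ladder}
\pi(\{0\})\ge\tfrac12,\qquad \pi(\{x_j\})=\pi(\{0\})\,p^jA_j\quad(1\le j<k),\qquad \pi(G)=\pi(\{0\})\,p^kA_k .
\end{equation}

Now take $k=\infty$, zero cost and $\gamma\equiv u_0$. Then
\begin{equation}\label{e:climb}
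\mu_\beta^\gamma(\{x_j\})\ge(1-\beta)\pi(\{0\})\beta^jA_j\ge C^{-1}(\beta\lambda)^jj^{-m},
\end{equation}
whereas $\pi(\{x_j\})\le(p\lambda)^j$. If $s<\sigma$, then $\beta\lambda>(p\lambda)^{1/s}$, and the ratio in (ii) tends to infinity along the sets $\{x_j\}$. \hfill$\square$

\section{Proof of Theorem \ref{t:avg}}\label{ap:avg}
Halving $\nu$ if necessary, assume that $\zeta=1-\nu(\R^n)\in(0,1)$. Let $\cK=(\cT-\nu)/\zeta$ and $\vartheta=1/s$. Since $s>\sigma_1$, there is $z_0\in(0,1)$ with $(pz_0)^{-\vartheta}\lambda^{1-\vartheta}<1$.

For bounded $g$, define $r$ by (\ref{e:r}). Lemma \ref{l:key} applies with $p_0=pz_0\zeta$ and $(\alpha_0,\lambda_0,b_0)=(\alpha_T,\lambda,b)/\zeta$. Here $\kappa<1/\zeta$, so we may take $\chi<1/\zeta$. Write $\cK_\gamma$ for the kernel $\cK$ under $\gamma$. Iterating $\pi_\gamma=\nu+\zeta\pi_\gamma\cK_\gamma$ gives $\pi_\gamma=\sum_t\zeta^t\nu\cK_\gamma^t$. Since $\nu\le\pi$, (\ref{e:Phi}) yields
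\[
\int g\,d\pi_\gamma\le\frac1{1-\zeta\chi}\int\Phi\,d\pi\le C\|g\|_{(s)} .
\]
Monotone convergence extends this to unbounded $g$.

The infinite ladder is minorized by $(1-\lambda)\delta_0$. For $\gamma\equiv u_0$ it has $\pi_\gamma(\{x_j\})\ge(1-\lambda)A_j$. If $s<\sigma_1$, then $\lambda>(p\lambda)^{1/s}$, so the bound fails for $g=1_{\{x_j\}}$ as $j\to\infty$. \hfill$\square$

\section{Proof of Theorem \ref{t:overflow}}\label{ap:overflow}

\subsection*{Part (i)}
Let $\bar x=\int\|x\|_1\,\pi(dx|B_R)$. Then $L(x)\le\|x\|_1+\bar x$, and Jensen's inequality gives
\begin{equation}\label{e:jensen}
\pi(B_R)\,\bar x^m\le\int_{B_R}V\,d\pi .
\end{equation}
Hence $\int_{B_R}L^m\,d\pi\le C$. Since $W\ge R^m$ on $B_R$, we get $\|L1_{B_R}\|_{(m)}\le CR^{1-m}$. Theorem \ref{t:comp} with $s=m$ proves the bound on $O(R)$.

For consistency, constants may also depend on $\max_u|c(0,u)|$. Let $Y$ be the union of the bins inside $[-R,R]^n$ that have positive mass. Define
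\[
\cK_u=\Pi\cT_u\ \text{ on }Y,\qquad \cK_u=\cT_u\ \text{ off }Y,\qquad \hat\cM=\max_u\cK_u .
\]
Then $\pi\cK_u=\pi\cT_u$, so $\pi$ is invariant for $\sum_u\gamma^*(u)\cK_u$. For $h\le1$ and any $\lambda'>\lambda$,
\begin{gather*}
\|\cK(\cdot|x,u)-\cK(\cdot|x',u)\|_{TV}\le\alpha_T(\|x-x'\|_1+2h),\\
\cK_uV(x)\le\lambda(\|x\|_1+h)^m+b\le\lambda'V(x)+b',
\end{gather*}
where $b'$ does not depend on the quantizer. Fix $\lambda'\in(\lambda,1)$ with $m>\log(p\lambda')/\log(\beta\lambda')$. Once $2h\le h_0$, the proof of Theorem \ref{t:comp}(i) applies to $\cK$. So (\ref{e:comp}) holds for $\hat\cM$ with $s=m$, uniformly over these quantizers.

Let $\Delta=|\hat J_\beta-J_\beta^*|$. Set $e=\max_u|\Pi Q^*(\cdot,u)-Q^*(\cdot,u)|$ on $Y$, and $e=\Delta$ off $Y$. Comparing (\ref{e:limit}) with the Bellman equation gives $\Delta\le e+\beta\hat\cM\Delta$. As $\Delta\in L^m(\pi)$, iteration and (\ref{e:comp}) give
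\[
\int\Delta\,d\pi\le C\|e\|_{L^m(\pi)} .
\]

It remains to show that the right-hand side tends to zero. We have $\Pi f\to f$ in $L^m(\pi)$ for continuous $f$ of compact support. Since $\Pi$ is a contraction, the same holds for every $f\in L^m(\pi)$, including $Q^*(\cdot,u)$. This handles $Y$.

If $\pi(B_R)>0$ and $R\ge1$, then $\bar x\ge R$, so all costs in the learned model are at most $C\bar x$ in absolute value. Thus $|\hat J_\beta|\le C\bar x$. By (\ref{e:jensen}), $\int_{B_R}\Delta^m\,d\pi\le C\int_{B_R}V\,d\pi\to0$.

\subsection*{Part (ii)}
Start from the infinite ladder. For increasing integers $j_i$, put
\[
\epsilon_i=(p\lambda)^{j_i},\qquad \ell_i=\epsilon_i^{-1/m}/j_i,\qquad y_i=-\ell_ie_1 .
\]
Choose the $j_i$ so large and so sparse that
\[
\sum_i\epsilon_i\le\tfrac14,\qquad \sum_i\epsilon_i\ell_i^m=\sum_ij_i^{-m}\le b,\qquad j_id\le\ell_i\le(j_{i+1}-1)d .
\]
For one action $u_1\ne u_0$, replace the kernel by $\delta_0+\sum_i\epsilon_i(\delta_{y_i}-\delta_0)$ at every state. Take $c(x,u)=\alpha_c\min\{x\cdot e_1,0\}$. Assumptions \ref{a:model} and \ref{a:expl} hold. Moreover,
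\[
\pi(\{0\})\ge\tfrac14,\qquad \pi(\{x_j\})\le(p\lambda)^j,\qquad p\epsilon_i\le\pi(\{y_i\})\le\epsilon_i,
\]
and (\ref{e:climb}) remains valid.

The atoms in $B_{R_i}$ are the $x_j$ with $j\ge j_i$ and the $y_l$ with $l\ge i$. Since $p\lambda\le1/2$, we get $\pi(B_{R_i})\le4\epsilon_i$ and $\pi(\{y_i\}|B_{R_i})\ge p/4$. Therefore $L(x_{j_i})\ge p\ell_i/4$, and
\[
O(R_i)\ge C^{-1}\beta^{j_i}A_{j_i}\ell_i\ge C^{-1}j_i^{-m-1}\Big(\frac{\beta\lambda}{(p\lambda)^{1/m}}\Big)^{j_i}\longrightarrow\infty,
\]
because $m<\sigma$.

The atoms of $\pi$ are at least $d$ apart, so each inner bin contains at most one of them. In the learned model, repeating $u_0$ from $0$ therefore reaches the overflow bin at time $j_i$ with probability $A_{j_i}$. The cost there is at most $-\alpha_cp\ell_i/4$, and all costs are nonpositive. Hence
\[
\int\hat J_\beta\,d\pi\le\tfrac14\hat J_\beta(0)\le-C^{-1}\beta^{j_i}A_{j_i}\ell_i\longrightarrow-\infty,
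\]
while $\int J_\beta^*\,d\pi$ is finite. \hfill$\square$

\section{Proof of Theorem \ref{t:minimax}}\label{ap:minimax}
Write $H=1/(1-\beta)$. We begin with two sampling facts.

First, consider the pairs $(X_t,U_t)$ at the sampling times in $[0,2N)$. Replace them one at a time, starting from the last, by independent draws from $\pi\otimes\gamma^*$. By Assumption \ref{a:mix}, each replacement changes the joint law by at most $2^{1-(K-1)/\tau}$ in total variation. The total change is at most $N^{-2}$ for large $N$. For events determined by these pairs, we may thus assume independence at a cost of $N^{-2}$ in probability.

Second, let $\tilde\pi$ be the empirical law of $N_1$ independent samples from $\pi$. For a fixed set $B$ and $y>0$, Chernoff's bounds show that, with probability at least $1-e^{-N_1y/6}$,
\begin{equation}\label{e:chernoff}
\tilde\pi(B)\ge y\ \Rightarrow\ \pi(B)\ge y/2,\qquad \tilde\pi(B)<y\ \Rightarrow\ \pi(B)\le2y .
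\end{equation}
We use this with $N_1\ge N/(4\log^3N)$ and $y\ge w$. The failure probability is then smaller than any power of $1/N$.

\begin{lemma}\label{l:Q}
Suppose that the states at the sampling times in $[0,N)$ determine at most $N^{3n}$ bins and step sizes $\alpha_B\in[0,1]$. Call $B$ active if $\alpha_B>0$. Set
\[
e=\min\{1,\operatorname{diam}B+\sqrt{\alpha_B}\}\ \text{ on each active bin }B,\qquad e=1\ \text{ elsewhere}.
\]
Run the last two lines of Algorithm \ref{alg}, and let $s>\sigma$. For large $N$, the following holds with probability at least $1-1/N$: if $\alpha_B\pi(B)\ge w/2$ for all active bins, then
\[
\cR(\hat\gamma)\le C\|e\|_{(s)}\log N+C/N .
\]
\end{lemma}

\begin{proof}
{\bf Step 1: Visits.} Put $T_k=N+k\lfloor N/K\rfloor$ for $0\le k\le K$. Each window $[T_{k-1},T_k)$ contains at least $N/(2\log^4N)$ sampling times. Assume independence and condition on the samples before time $N$. If $\alpha_B\pi(B)\ge w/2$, the number of these times at which $(B,u)$ is visited is binomial, with mean at least $p\log^2N/(4\alpha_B)$. Chernoff's bound and a union bound show that, with probability at least $1-1/(2N)$ under the true law, every such pair is visited at least $(\log N)/\alpha_B$ times in every window.

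{\bf Step 2: Noise.} All iterates lie in $[0,H]$. Let
\[
J_t(x)=\min_vQ_t(q(x),v),\qquad \xi_t=J_t(X_{t+1})-\cT_{U_t}J_t(X_t).
\]
Condition on the trajectory before time $N$. Fix an active pair $(B,u)$, with visit times $t_1<t_2<\cdots$ in $[N,2N)$. After $j$ visits its entry equals
\begin{equation}\label{e:unroll}
\sum_{i\le j}\alpha_B(1-\alpha_B)^{j-i}\Big(c(X_{t_i},u)+\beta\cT_uJ_{t_i}(X_{t_i})+\beta\xi_{t_i}\Big).
\end{equation}
Set $\xi_{t_i}=0$ if there is no $i$th visit. The $t_i$ are stopping times, so the $\xi_{t_i}$ are martingale differences bounded by $H$. The squared weights in (\ref{e:unroll}) sum to at most $\alpha_B$. By Azuma's inequality, the noise part exceeds $H\sqrt{\alpha_B}\log N$ in absolute value with probability at most $2e^{-(\log N)^2/2}$. With probability at least $1-1/(2N)$, this happens for no $B$, $u$ and $j\le N$.

{\bf Step 3: Recursion.} Work on the events of Steps 1 and 2, and define
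\[
\Delta_k(x)=\max_{T_k\le t\le2N}\ \max_u|Q_t(q(x),u)-Q^*(x,u)|\le H .
\]
Let $t\ge T_k$ with $k\ge1$, and let $x$ lie in an active bin $B$. In $Q_t(B,u)$, the initial value and the visits before $T_{k-1}$ have total weight at most $(1-\alpha_B)^{(\log N)/\alpha_B}\le1/N$. For each later visit, Assumption \ref{a:model} gives
\[
\big|c(X_{t_i},u)+\beta\cT_uJ_{t_i}(X_{t_i})-Q^*(x,u)\big|
\le(\alpha_c+H\alpha_T)\operatorname{diam}B+\beta\cT_u\Delta_{k-1}(x).
\]
Consequently,
\[
\Delta_k\le Ce\log N+H/N+\beta\cM\Delta_{k-1}.
\]
Where $e=1$ this holds trivially, so it holds everywhere. Since $\beta^K\le1/N$ for large $N$, iteration gives
\[
\Delta_K\le C\log N\sum_{k\ge0}\beta^k\cM^ke+C/N .
\]

{\bf Step 4: Policy loss.} The greedy policy satisfies $Q^*(x,\hat\gamma(x))-J_\beta^*(x)\le2\Delta_K(x)$. Summing this along its trajectory,
\[
J_\beta(\cdot,\hat\gamma)-J_\beta^*\le2\sum_{t\ge0}\beta^t\cM^t\Delta_K\le C\log N\sum_{t\ge0}(t+1)\beta^t\cM^te+C/N .
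\]
Integrate against $\pi$ and apply (\ref{e:comp}). That inequality holds for all functions at once, so it applies to the random function $e$.
\end{proof}

\subsection*{Part (i)}
Under independence, the sets tested at a given level are independent of the group used to test them. There are at most $(I+1)(4N^2)^n$ tests. So, with probability at least $1-1/N$, (\ref{e:chernoff}) holds for all of them, with $y=w/h^2$. Work on this event.

Every active bin then satisfies $\alpha_B\pi(B)\ge w/2$. No bin is created at the finest level, where $w/h^2>1$. A bin $B$ created at side $h$ is therefore a union of at most $2^n$ sets that failed the test at side $h/2$. Hence
\[
\pi(B)\le2^{n+3}w/h^2,\qquad e\le(n+1)h\ \text{ on }B .
\]
A dyadic unit cube $E\subset[-N,N)^n$ contains at most $h^{-n}$ bins created at side $h$. Its unassigned part has mass at most $2w$. Since $s\ge n+2$,
\[
\int_Ee^s\,d\pi\le2w+Cw\sum_hh^{s-n-2}\le Cw\log N .
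\]
The sum of $\sup_EW^{1-s}$ over all dyadic unit cubes is finite, because $m(s-1)>n$. The complement of $[-N,N)^n$ has mass at most $C/N$. Thus $\|e\|_{(s)}^s\le Cw\log N$.

Lemma \ref{l:Q} now gives $\cR(\hat\gamma)\le CN^{-1/s}(\log N)^{1+7/s}$ with probability at least $1-2/N$. Since $s\ge3$ and $\cR\le H$, the claim follows.

\subsection*{Part (ii)}
We use the objects of Appendix \ref{ap:comp}, and put
\[
c_0=\min\{1,\alpha_cd_0\},\qquad c_Z(x)=\min\{c_0,\alpha_c\operatorname{dist}(x,Z)\},\qquad G_h=Z\cap h\mathbb Z^n .
\]
Then $c_Z=0$ on $Z$, and $c_Z(x_j)=c_0$ for all $j\ge0$. For small $h$, the size $|G_h|$ is of order $h^{-n}$.

{\bf Step 1: A saving at the top of a ladder.} Let $G\subset Z$ with $1\le|G|\le N$. Take the ladder with top $G$ whose height is the least $k\ge2$ with $(p\lambda)^k\le|G|/(12N)$. By (\ref{e:ladder}), each point of $G$ appears among $X_0,\dots,X_{2N}$ with probability at most $1/4$. Minimality gives $k\le C\log N$ and $(p\lambda)^k\ge C^{-1}|G|/N$. Since $\beta\lambda=(p\lambda)^{1/\sigma}$,
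\[
\beta^kA_k\ge C^{-1}(|G|/N)^{1/\sigma}(\log N)^{-m}.
\]

For $u^*\in\U$, set $c(\cdot,u^*)=c_Z$ and $c(\cdot,u)=c_0$ for $u\ne u^*$. This model lies in $\mathcal C$. For a stationary policy $\gamma$, let $\phi(\gamma)$ be the fraction of $G$ on which $\gamma\ne u^*$.

Consider the saving $c_0H-J_\beta(0,\gamma)$. It is zero unless $\gamma=u_0$ at $x_0,\dots,x_{k-1}$. In that case it equals $(1-\phi(\gamma))\Sigma$, where $\Sigma\ge c_0\beta^kA_k$ is the optimal saving. Since $\pi(\{0\})\ge1/2$,
\begin{equation}\label{e:lower}
\cR(\gamma)\ge C^{-1}\phi(\gamma)\,(|G|/N)^{1/\sigma}(\log N)^{-m}.
\end{equation}
Now take $|G|=1$ and two different choices of $u^*$. The two models produce the same data unless $G$ is visited. For one of them, therefore, $\E\phi(\hat\gamma)\ge3/8$. This proves the lower bound $C^{-1}N^{-1/\sigma}(\log N)^{-m}$.

{\bf Step 2: The nonparametric term.} We use Assouad's method \cite{Tsy}. Let $h=N^{-1/(n+2)}$ and $\epsilon=c_1h$, where $0<c_1\le\min\{1/4,\alpha_T/2\}$. For $\omega\in\{-1,1\}^{G_h}$, let the next state be $0$ with probability
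\[
\frac12+1_{\{u=u_0\}}\,\epsilon\sum_{z\in G_h}\omega_z\big(1-2\|x-z\|_1/h\big)^+,
\]
and otherwise uniform on $G_h$. Take $c(\cdot,u)=c_Z$ for all $u$. The kernel is $2c_1$-Lipschitz, $V\le b$ at every next state, and any two rows are within $1/2$ in total variation. So these models lie in $\mathcal C$. Each invariant measure gives mass $1/2\pm\epsilon$ or a value in between to $0$, and spreads the rest uniformly over $G_h$.

Choosing an action other than $u_0$ shows that $J_\beta^*(z)\le J_\beta^*(0)-c_0$ for $z\in G_h$. Hence $u_0$ is optimal at $z$ exactly when $\omega_z=-1$, and a wrong decision at $z$ loses at least $\beta c_0\epsilon$. Thus $\cR(\gamma)$ is at least $\beta c_0\epsilon/4$ times the fraction of wrong decisions on $G_h$.

Suppose that $\omega$ and $\omega'$ differ in one coordinate. By the chain rule, the relative entropy between the two laws of the data is at most
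\[
C\epsilon^2+CN\epsilon^2/|G_h|\le Cc_1^2,
\]
where the first term comes from $X_0$ and $C$ does not depend on $c_1$. For small $c_1$, Pinsker's inequality makes the total variation distance at most $1/2$. For uniformly random $\omega$, each decision is then wrong with probability at least $1/4$. So some $\omega$ has $\E\cR(\hat\gamma)\ge\beta c_0c_1h/16$. \hfill$\square$

\section{Proof of Theorem \ref{t:fixed}}\label{ap:fixed}

\subsection*{Part (i)}
Let $k=\lceil N^{1/(n+s)}\rceil$. Define the shells
\[
S_0=[-1,1)^n,\qquad S_j=[-2^j,2^j)^n\setminus[-2^{j-1},2^{j-1})^n\quad(1\le j\le I).
\]
Divide $[-2^j,2^j)^n$ into $k^n$ equal cubes, and take their intersections with $S_j$ as bins. The remaining states form one inactive bin, of mass at most $C/N$. On $S_j$ we have $W\ge2^{j-1}$, so the bin containing $x\in S_j$ has diameter at most $4nW(x)/k$.

Let $\tilde\pi$ be the empirical law at the sampling times in $[0,N)$. For a bin $B$ in a shell, let $\alpha_B$ be the smallest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $\alpha\tilde\pi(B)\ge w$. Set $\alpha_B=0$ if there is none. Apply (\ref{e:chernoff}) to all these bins and all thresholds $y=2^iw\le2$ with $i\ge0$. With probability at least $1-1/N$, every active bin has $w/2\le\alpha_B\pi(B)\le4w$, and every inactive bin in a shell has $\pi(B)\le2w$.

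Since $s\ge2$, we have $\alpha_B^{s/2}\le\alpha_B$. Each bin $B\subset S_j$ therefore satisfies
\[
\int_Be^sW^{1-s}\,d\pi\le Ck^{-s}\int_BW\,d\pi+Cw\,2^{-j(s-1)} .
\]
Summing over bins,
\[
\|e\|_{(s)}^s\le C(k^{-s}+wk^n)\le CN^{-s/(n+s)}\log^6N .
\]
Lemma \ref{l:Q} completes the proof.

\subsection*{Part (ii)}
The term $N^{-1/(n+2)}$ comes from Theorem \ref{t:minimax}(ii). For the other term, let $h=N^{-1/(n+\sigma)}$ and consider how the fixed quantizer treats the grid $G_h$.

Suppose that two distinct points $z,z'\in G_h$ share a bin. Let every transition be uniform on $\{z,z'\}$, and set
\[
c(x,u_0)=\alpha_c\min\{h,\|x-z\|_1\},\qquad c(x,u)=\alpha_c\min\{h,\|x-z'\|_1\}\quad(u\ne u_0).
\]
For large $N$ this model lies in $\mathcal C$, and $J_\beta^*(z)=J_\beta^*(z')=0$. A policy that is constant on bins pays $\alpha_ch$ at one of the two points. Its loss is thus at least $\alpha_ch/2$.

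Otherwise the points of $G_h$ lie in distinct bins. Choose an action $u^*$ that is the default for at most half of these bins. Take the ladder model of Appendix \ref{ap:minimax}, Part (ii), Step 1, with $G=G_h$. At most $k\le C\log N$ of these bins contain one of the points $x_0,\dots,x_{k-1}$. Each of the others is visited with probability at most $1/4$. Hence, for large $N$,
\[
\E\phi(\hat\gamma)\ge\frac34\Big(\frac12-\frac{k}{|G_h|}\Big)\ge\frac14 .
\]
Since $|G_h|/N\ge C^{-1}h^\sigma$, inequality (\ref{e:lower}) gives $\E\cR(\hat\gamma)\ge C^{-1}h(\log N)^{-m}$. \hfill$\square$

\end{document}
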